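\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\renewcommand\thesection{\Roman{section}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{rem}[theo]{Remark}
\newtheorem{conj}[theo]{Conjecture}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\pf}{\noindent\textbf{Proof}. }

\title{\textbf{A dimension threshold in extreme change-point detection}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent One point is drawn from each of two different Gaussian distributions on $\R^d$, and a third point, drawn from their equal mixture, is assigned to the nearer of the two. This rule is known to beat chance when $d=1$, and when the covariance matrices are equal. We prove that it beats chance for every pair of Gaussians in the plane. For commuting covariance matrices we find the exact threshold: the rule beats chance for all such pairs if and only if $d\le3$. If the matrices commute and one dominates the other, it beats chance in every dimension. The means are arbitrary throughout.
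\end{abstract}

\section{Introduction}

Consider a time series $X,Y,Z$ with exactly one change-point. The end points have distributions $f_X\ne f_Z$, and the middle point is equally likely to be a fresh draw from either. The nearest-neighbor rule groups $Y$ with whichever of $X$ and $Z$ is closer. Is it right more than half the time?

Bleakley \cite{B} proved that it is for two Gaussians on $\R$ with the same variance, and outlined a proof for different variances. Bleakley and Ramdas \cite{BR} proved it for all pairs of Gaussians on $\R$, and for Gaussians on $\R^d$ with a common covariance matrix. They also showed that the rule can fail for non-Gaussian distributions on $\R$, and constructed other rules that never fail.

This leaves the case of a multivariate Gaussian signal whose covariance changes. The difficulty is that the rule favors the less dispersed distribution, an effect well known in high dimension \cite{HMN}. On the line, what is gained on one class outweighs what is lost on the other. In $\R^d$ the variance can rise in one direction and fall in another, and we shall see that the outcome then depends on $d$.

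\section{The main result}

Let $f_X=\mathcal N(\mu_X,\Sigma_X)$ and $f_Z=\mathcal N(\mu_X+\epsilon,\Sigma_Z)$ on $\R^d$, with positive definite covariances. Write $|\cdot|$ for the Euclidean norm and $\Phi$ for the standard Gaussian cdf. Set
$$D=|Z-Y|^2-|X-Y|^2=\langle Z-X,\;Z+X-2Y\rangle .$$
The rule is correct with probability $\Acc=(P^*+P^{**})/2$, where
$$P^*=\PP(D>0\mid Y\sim f_X),\qquad P^{**}=\PP(D<0\mid Y\sim f_Z).$$

\begin{theo}\label{main}
Suppose that $f_X\neq f_Z$. Then $\Acc>1/2$ in each of the following cases:
\begin{enumerate}
\item[(i)] $d\le2$;
\item[(ii)] $d\le3$, and $\Sigma_X$ and $\Sigma_Z$ commute;
\item[(iii)] $d$ is arbitrary, $\Sigma_X$ and $\Sigma_Z$ commute, and $\Sigma_Z-\Sigma_X$ is positive or negative semidefinite.
\end{enumerate}
For every $d\ge4$ there are pairs with equal means, diagonal covariances, and $\Sigma_X^{-1}\Sigma_Z$ arbitrarily close to the identity, for which $\Acc<1/2$.
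\end{theo}

\begin{rem}
Part (iii) already contains the Gaussian results of \cite{B,BR} quoted above. The covariances commute, for example, if both distributions have independent coordinates, or if one of them is isotropic. The counterexample shows that the bound on $d$ in (ii) is sharp, and that the ordering in (iii) cannot be dropped.
\end{rem}

We prove (iii) first. We then show that for (i) and (ii) the means can be taken equal, prove (ii), and deduce (i) by rotating one of the covariances. The counterexample comes last. Below, $g$, $g_i$ and $g_i'$ denote independent standard Gaussians.

\section{The Gaussian setting with ordered covariances}

As in the common-covariance proof of \cite{BR}, we diagonalize a quadratic form and use the fact that $(g+m)^2$ increases stochastically with $|m|$.

\medskip
\noindent\textbf{Proof of Theorem~\ref{main}(iii)}. We may take $\Sigma_X=\diag(a_i)$ and $\Sigma_Z=\diag(b_i)$, with $a_i\le b_i$ and $\epsilon_i\ge0$. Fix a coordinate, drop its index, and put $s=a+b$, $k=(b-a)/s\in[0,1)$ and $\delta=\epsilon/\sqrt s$. Regressing $Z+X-2Y$ on $Z-X$ shows that this coordinate contributes $sV(m)$ to $D$, where
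$$V(m)=w(kw+m+\sigma g),\qquad w\sim\mathcal N(\delta,1)\text{ independent of }g,$$
and
$$(m,\sigma^2)=\begin{cases}\big((1-k)\delta,\ 3-2k-k^2\big)&\text{if }Y\sim f_X,\\ \big(-(1+k)\delta,\ 3+2k-k^2\big)&\text{if }Y\sim f_Z.\end{cases}$$
As a quadratic form in $(w,g+m/\sigma)$, $V(m)$ has eigenvalues $\lambda_+$ and $-\lambda_-$, where $\lambda_\pm=(\sqrt{k^2+\sigma^2}\pm k)/2$, with eigenvectors $(\lambda_\pm,\pm\sigma/2)$. It therefore has the distribution of
$$\lambda_+(g_1+m_+)^2-\lambda_-(g_2+m_-)^2,\qquad m_\pm=\frac{\lambda_\pm\delta\pm m/2}{\sqrt{\lambda_\pm^2+\sigma^2/4}}.$$
Thus $V(m)$ is stochastically at least $V(0)$ if $0\le m\le4\lambda_-\delta$, and at most $V(0)$ if $-4\lambda_+\delta\le m\le0$. The first condition holds when $Y\sim f_X$, since $4\lambda_-=2(\sqrt{3-2k}-k)\ge1-k$. The second holds when $Y\sim f_Z$, since $4\lambda_+\ge2\sqrt3$.

The coordinates are independent. Hence the quantity
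$$\PP\Big(\sum s_iV_i(0)>0\Big)=\E\,\Phi\left(\frac{\sum s_ik_iw_i^2}{\sqrt{\sum s_i^2\sigma_i^2w_i^2}}\right)$$
is at most $P^*$ for the first choice of the $\sigma_i$, and at least $1-P^{**}$ for the second. It is nonincreasing in each $\sigma_i$, so $P^*\ge1-P^{**}$. If some $k_i>0$, this last comparison is strict. Otherwise some $\delta_i>0$, and the stochastic comparison is strict. $\square$

\section{Equal means are the worst case}

For $d=1$ the next result appears in \cite{B,BR}.

\begin{theo}\label{means}
In cases (i) and (ii), each of $P^*$ and $P^{**}$ is strictly larger for $\epsilon\ne0$ than for $\epsilon=0$.
\end{theo}

We need an inequality for Gaussian measures of off-center balls. Related log-concavity properties of noncentral $\chi^2$ distributions can be found in \cite{FR}.

\begin{lem}\label{ball}
Let $d\le3$, $N\sim\mathcal N(0,\diag(\sigma_i^2))$ with all $\sigma_i>0$, and $F(y)=\PP(|N+y|<1)$. Then $F$ is even in each $y_i$ and strictly decreasing in $|y_i|$. If $|\delta_i|\le y_i$ for all $i$, then
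\begin{equation}\label{mid}
F(y+\delta)+F(y-\delta)\le2F(y)
\end{equation}
under either of the following conditions:
\begin{enumerate}
\item[(a)] all $\delta_i\ge0$, and $3\sum_{i:\delta_i\neq0}y_i^2\le1-|y|^2$;
\item[(b)] $d=2$ and $|y|=1/2$.
\end{enumerate}
\end{lem}

\pf Let $G(r)=\PP(|N+y|^2<r)$ and $t_i=y_i^2$. Let the $T_i,T_i'$ be independent exponential variables with means $2\sigma_i^2$. The Laplace transform of $|N+y|^2$ is
\begin{equation}\label{lap}
\prod_i(1+2u\sigma_i^2)^{-1/2}\exp\Big(-\frac{ut_i}{1+2u\sigma_i^2}\Big),
\end{equation}
from which $\partial G(r)/\partial t_i=(\E G(r-T_i)-G(r))/(2\sigma_i^2)$. Thus $c_i:=-\partial\log F/\partial t_i$ is positive, and $\partial c_i/\partial t_j$ has the sign of
$$\E\big[G(1-T_i)G(1-T_j')-G(1)G(1-T_i-T_j')\big].$$
Gaussian measures are log-concave, so $G$ is a nondecreasing log-concave function of $\sqrt r$, and hence of $r$. Therefore $\partial c_i/\partial t_j\ge0$ for all $i,j$.

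Next we claim that $(r-|y|^2)G'(r)\le\frac d2G(r)$ for $r>|y|^2$. A line through the origin leaves the ball with center $-y$ and radius $\sqrt r$ at distances $\ell_-\le\ell_+$, where $\ell_+\ell_-=r-|y|^2$ and $d\ell_\pm/dr=1/(\ell_++\ell_-)$. The density of $N$ is even and decreasing along this line. In polar coordinates, $G$ is therefore a positive mixture of the functions $\sum_\pm\min(\ell_\pm,L)^d$, $L>0$, and it suffices to check that
$$\frac{\ell_+\ell_-}{\ell_++\ell_-}\sum_\pm\ell_\pm^{d-1}\mathbf 1_{\{\ell_\pm<L\}}\le\frac12\sum_\pm\min(\ell_\pm,L)^d .$$
This follows by bounding the fraction by $(\ell_++\ell_-)/4$ if $\ell_+<L$, and by $\ell_-$ otherwise. For $|y|<1$ and $u\ge0$, the claim gives
$$\frac{G(1-u)}{G(1)}\ge\Big(1-\frac u{1-|y|^2}\Big)_+^{3/2}\ge1-\frac{3u}{2(1-|y|^2)},\qquad\text{so}\qquad c_i\le\frac3{2(1-|y|^2)} .$$

\emph{(a)} Take $\delta\neq0$ and evaluate the $c_i$ at $y$. By their monotonicity, $F(y\pm\delta)\le F(y)\exp(-\sum c_i(\delta_i^2\pm2y_i\delta_i))$. Since $\cosh x\le e^{x^2/2}$,
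$$F(y+\delta)+F(y-\delta)\le2F(y)\exp\Big(-\sum c_i\delta_i^2+2\Big(\sum c_iy_i\delta_i\Big)^2\Big).$$
The exponent is nonpositive by Cauchy--Schwarz, because $2\sum_{\delta_i\ne0}c_iy_i^2\le1$.

\emph{(b), when $\sigma_1^2+\sigma_2^2\ge1$.} Part (a) covers $\delta_1\delta_2\ge0$. The case of opposite signs follows from it if $\partial^2F/\partial t_1\partial t_2\ge0$ everywhere. By Eq.~\ref{lap}, this derivative equals $\E f'(1-W)$, where $W\ge0$ is a compound Poisson variable and $f$ is the density of the independent sum $\sigma_1^2\chi_3^2+\sigma_2^2\chi_3^2$. It is thus enough that $f$ increase on $[0,1]$.

Let $f_i(s)=\E f(s-T_i)$. Laplace transforms give $sf=3\sum\sigma_i^2f_i$, and differentiating gives $f+sf'=\frac32\sum(f-f_i)$. At the first positive zero $s_0$ of $f'$ we have $f\ge f_i$, so
$$(3\sigma_1^2+3\sigma_2^2-s_0)f=3\sum\sigma_i^2(f-f_i)\le2f\max_i\sigma_i^2 .$$
Hence $s_0\ge\sigma_1^2+\sigma_2^2\ge1$.

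\emph{(b), when $\sigma_1^2+\sigma_2^2<1$.} We first show that $F(y)\ge1/2$. Here $\ell_\pm^2=\frac34e^{\pm u}$, with $u\in[0,\log3]$ depending on the line. With $v=\sigma_1^2\cos^2\alpha+\sigma_2^2\sin^2\alpha$ and $\alpha$ uniform,
$$2(1-F(y))=\E\big[e^{-\ell_+^2/2v}+e^{-\ell_-^2/2v}\big].$$
The $u$-derivative of the bracket has the sign of $\frac3{8v}\sinh u-u$, so the bracket is largest at $u=0$ or at $u=\log3$. By the inequality $e^{-x}\le(p/ex)^p$, its values there satisfy
$$2e^{-3/8v}\le\sqrt{2v}\le\tfrac12+v,\qquad e^{-1/8v}+e^{-9/8v}\le v^{1/3}+\tfrac v3\le\tfrac12+v .$$
As $\E v<1/2$, we get $F(y)=\Phi(z)$ with $z\ge0$.

We finish with an argument that also appears in \cite{F}. Ehrhard's inequality \cite{E} says that $\Phi^{-1}(\PP(N\in K))$ is concave under Minkowski combinations of convex sets $K$. So $\Phi^{-1}\circ F$ is concave, and the left side of Eq.~\ref{mid} is at most $\Phi(z+t)+\Phi(z-t)\le2\Phi(z)$ for some $t$. $\square$

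\medskip
\noindent\textbf{Proof of Theorem~\ref{means}}. By symmetry it suffices to treat $P^*$, so let $Y\sim f_X$. The centered Gaussian vectors $U=(X-Y)/2$ and $N=Z-(X+Y)/2-\epsilon$ are independent, and
$$1-P^*=\PP(|N+U+\epsilon|<2|U|).$$
Choose axes in which $N$ has independent coordinates, and in case (ii) $U$ as well. Given $U$, let $F$ be the function of Lemma~\ref{ball} for $N/(2|U|)$. Then $1-P^*=\E F(x+\delta)$, where
$$x_i=\frac{|U_i|}{2|U|},\qquad \delta_i=\frac{\mathrm{sign}(U_i)\,\epsilon_i}{2|U|},\qquad |x|=\frac12 .$$
Clip each $\delta_i$ to $[-x_i,x_i]$. This increases $F(x+\delta)$, and does so strictly with positive probability if $\epsilon\ne0$. It remains to see that now $\E F(x+\delta)\le\E F(x)$.

For $d=2$, average over $\pm U$ and apply Lemma~\ref{ball}(b). In case (ii), the signs of the $U_i$ are independent fair coins given the $|U_i|$. Average over them one at a time, removing $\delta_i$ by Lemma~\ref{ball}(a). This is allowed because the current midpoint $y$ has $y_i=x_i$ and $0\le y_j\le2x_j$ for $j\ne i$, so that $1-|y|^2\ge1-4|x|^2+3x_i^2=3y_i^2$. $\square$

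\section{The Gaussian setting with commuting covariances}

Let $\epsilon=0$, $\Sigma_X=\diag(a_i)$, $\Sigma_Z=\diag(b_i)$ and $h_i=b_i-a_i$. The regression used in Section III gives, in distribution,
\begin{equation}\label{D}
D=\sum_i\big(h_ig_i^2+2\sqrt{r_i}\,g_ig_i'\big),\qquad\text{so}\qquad \PP(D>0)=\E\,\Phi\left(\frac{\sum h_ig_i^2}{2\sqrt{\sum r_ig_i^2}}\right).
\end{equation}
Here $r_i$ is $r_i^X=a_i(a_i+2b_i)$ if $Y\sim f_X$, and $r_i^Z=b_i(b_i+2a_i)$ if $Y\sim f_Z$.

In the rest of this section $d=3$; for smaller $d$ we add coordinates with $a_i=b_i=0$. Integrating out the length of $(g_1,g_2,g_3)$ gives $\PP(D>0)=1/2+J(r)/\pi$, where $\theta$ is uniform on the unit sphere and
$$J(r)=\E\,\Psi\left(\frac{\sum h_i\theta_i^2}{\sqrt{\sum r_i\theta_i^2}}\right),\qquad\Psi(z)=\int_0^z\frac{du}{(1+u^2/4)^2}=\arctan\frac z2+\frac{2z}{4+z^2}.$$
By Theorem~\ref{means}, part (ii) amounts to $J(r^X)>J(r^Z)$ for $h\ne0$. We will bound the difference below by a positive definite quadratic form.

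\subsection{Two lemmas}

The first lemma lets us deal with very unequal variances.

\begin{lem}\label{trunc}
Suppose that $h_i>0$, $0<r_i\le h_i^2$, and $r_j\ge h_j^2$ whenever $h_j<0$. Then $\partial J/\partial r_i\le0$.
\end{lem}

\pf Condition on the direction $(o_j)_{j\neq i}$ of the vector $(g_j)_{j\ne i}$, and put $c=\sum h_jo_j^2$ and $\tau=(\sum r_jo_j^2)^{1/2}$. The hypothesis gives $c\ge-\tau$. If $c\ge0$, the conditional probability decreases with $r_i$ by Eq.~\ref{D}. Suppose then that $c<0$.

The $i$th summand of $D$ has moment generating function
$$(1-2uh_i-4u^2r_i)^{-1/2}=\big((1-2u\lambda)(1+2u\mu)\big)^{-1/2},\qquad\lambda-\mu=h_i,\quad\lambda\mu=r_i,$$
with $\lambda,\mu>0$. The rest of $D$ has moment generating function $(1-2uc-4u^2\tau^2)^{-1}$. It is distributed as $\ell T-mT'$, where $T,T'$ are independent $\chi^2_2$ variables, $\ell-m=c$ and $\ell m=\tau^2$. Since $|c|/\tau\le1\le h_i/\sqrt{r_i}$, we have $1\le m/\ell\le\lambda/\mu$.

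Let $f$ be the density of the independent difference $\lambda\chi_3^2-\mu\chi_3^2$. Differentiating the generating function shows that the $r_i$-derivative of the conditional probability is $-2$ times the slope at $0$ of the convolution of $f$ with the density of $\ell T-mT'$. That is, it equals
$$-\frac{\E[f(mT)-f(-\ell T)]}{\ell+m}.$$
For $x>0$ we have $f(x)=e^{-x/2\lambda}k(x)$ and $f(-x)=e^{-x/2\mu}k(x)$, where
$$k(x)\propto\int_0^\infty\sqrt{t(t+x)}\,e^{-t/2\lambda-t/2\mu}\,dt$$
is increasing. As $m\ge\ell$ and $m/\lambda\le\ell/\mu$, it follows that $f(mT)\ge f(-\ell T)$. $\square$

\medskip
The second lemma is where dimension three is essential.

\begin{lem}\label{sphere}
Let $\rho_1,\rho_2,\rho_3\ge0$ and $R^2=\sum\rho_l^2\theta_l^2$. For $i\neq j$ with $\rho_i,\rho_j>0$, put $\eta=\rho_j/\rho_i$ and
$$G_i=\E\frac{\rho_i^3\theta_i^4}{R^3},\qquad H=\E\frac{\rho_i^2\rho_j\theta_i^2\theta_j^2}{R^3},\qquad K=\E\frac{\rho_i^4\rho_j\theta_i^4\theta_j^2}{R^5}.$$
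Then
$$\frac{H^2}{G_iG_j}\le\min\left\{\frac1{9\eta},\ \frac{\pi^2}{16(1+\eta)}\right\},\qquad\frac K{G_i}\le\frac\pi8\,\eta^{1/3}.$$
\end{lem}

\pf Scale so that $\rho_i=1$, and call the third coefficient $c$. Write $q_x=1+x^2t^2$ and $V=(q_1q_\eta q_c)^{-1/2}$. All integrals below are over $t>0$. By homogeneity we can replace $\theta$ by a standard Gaussian vector and divide by its mean length $2\sqrt{2/\pi}$. Using $R^{-3}=\sqrt{2/\pi}\int t^2e^{-t^2R^2/2}$ and $3R^{-5}=\sqrt{2/\pi}\int t^4e^{-t^2R^2/2}$, we get
$$2G_i=3\int\frac{t^2V}{q_1^2},\quad2G_j=3\eta^3\int\frac{t^2V}{q_\eta^2},\quad2H=\eta\int\frac{t^2V}{q_1q_\eta},\quad2K=\eta\int\frac{t^4V}{q_1^2q_\eta}.$$
The bound $1/(9\eta)$ is now Cauchy--Schwarz. For the others we use Chebyshev's association inequality and the elementary integrals
$$\int tq_1^{-3/2}q_x^{-1/2}=\frac1{1+x},\qquad\int3tq_\eta^{-5/2}q_x^{-1/2}=\frac{\eta+2x}{\eta(\eta+x)^2}.$$

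The difference $3t^2q_1^{-5/2}-tq_1^{-3/2}$ of two probability densities has sign pattern $-,+,-$, and integrates both $1$ and $1/t$ to zero. Since $q_x^{-1/2}$ is concave in $1/t$, subtracting its chord through the two sign changes shows that $\int3t^2q_1^{-5/2}q_x^{-1/2}\ge1/(1+x)$. Apply the association inequality to $q_\eta^{-1/2}$ and $q_c^{-1/2}$ under the density $3t^2q_1^{-5/2}$. Apply it also to $tq_1^{-1/2}$ and $tq_c^{-1/2}$ under the density $\frac32\eta q_\eta^{-5/2}$. This gives
$$2G_i\ge\frac1{(1+\eta)(1+c)},\qquad2G_j\ge\frac{\eta^2(\eta+2)(\eta+2c)}{2(1+\eta)^2(\eta+c)^2}.$$
By Cauchy--Schwarz and partial fractions,
$$(2H)^2\le\eta^2\int\frac{t^2}{q_1^2q_\eta}\int\frac{t^2}{q_1q_\eta^2q_c}=\eta^2\cdot\frac\pi{4(1+\eta)^2}\cdot\frac{\pi(\eta+2c+\eta c)}{4(1+\eta)^2(1+c)(\eta+c)^2}.$$
The second bound on $H$ follows, because $2(\eta+2c+\eta c)\le(\eta+2)(\eta+2c)$.

Finally, $K/G_i$ is the mean of the increasing function $\eta t^2/(3q_\eta)$ under the weight $t^2V/q_1^2$. By association it is largest when $c=0$. In that case $2G_i\ge1/(1+\eta)$ and
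$$(2K)^2\le\eta^2\int\frac{t^4}{q_1^3q_\eta}\int\frac{t^4}{q_1^2q_\eta^2}=\eta^2\cdot\frac{\pi(3+\eta)}{16(1+\eta)^3}\cdot\frac\pi{4\eta(1+\eta)^3}.$$
So $K/G_i\le\frac\pi8\sqrt{\eta(3+\eta)}/(1+\eta)^2$. This is at most $\frac\pi8\eta^{1/3}$, since $\eta(3+\eta)^3/(1+\eta)^{12}$ is maximal where $8\eta^2+29\eta=3$, and is below $0.96$ there. $\square$

\subsection{Better than a coin flip up to dimension three}

\noindent\textbf{Proof of Theorem~\ref{main}(ii)}. Put $\rho_i^2=\max(r_i^X,r_i^Z)$. The coordinates with $h_i>0$ and those with $h_i<0$ form two \emph{sides}. For $h_i\ne0$, let $x\in(0,1)$ be the ratio of the smaller of $a_i,b_i$ to the larger, and set
$$\kappa_i=\frac{|h_i|}{\rho_i}=\frac{1-x}{\sqrt{1+2x}},\qquad\xi_i^0=\frac{|r_i^Z-r_i^X|}{\rho_i^2}=\frac{1-x^2}{1+2x}.$$
Both lie in $(0,1)$, and $1\le\xi_i^0/\kappa_i\le2/\sqrt3$. If $\xi_i^0>2/3$, then $x<1/4$ and $\kappa_i^2>3/8$.

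\medskip
\emph{Step 1: truncation.} We choose numbers $\xi_i\le\xi_i^0$, write $\nu_i=\xi_i/\kappa_i$, and call $s_i=\nu_i\rho_i$ the \emph{size} of coordinate $i$. Start with $\xi_i=\min(\xi_i^0,2/3)$. If one side has two coordinates and the other has one, number them so that $s_1\ge s_2\ge s_3$, and proceed as follows.
\begin{itemize}
\item Case 1: coordinate 1 is alone on its side. For $j=2,3$, raise $\xi_j$ until $\xi_j=\xi_j^0$ or $s_j=s_1$.
\item Case 2: coordinate 2 is alone. Change nothing.
\item Case 3: coordinate 3 is alone. Raise $\xi_3$ until $\xi_3=\xi_3^0$ or $s_3=s_2$.
\end{itemize}
Then $2/3\le\nu_i\le2/\sqrt3$ and $\kappa_i^2\le\frac32\xi_i$. Moreover:
\begin{itemize}
\item[$(\ast)$] If a side contains a coordinate with $\xi_i>2/3$, none of its sizes exceeds any size on the other side.
\end{itemize}

With $R$ as in Lemma~\ref{sphere}, define
$$A_i=\kappa_i\rho_i\theta_i^2/R,\qquad B_i=\xi_i\rho_i^2\theta_i^2/R^2,\qquad\text{so that}\quad B_i/A_i=s_i/R .$$
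Let $A_\pm$ and $B_\pm$ be the sums over the two sides. Then $B_++B_-\le1$, and $A_\pm^2\le\min(1,\frac32B_\pm)$ by Cauchy--Schwarz.

For each $i$ with $h_i>0$ and $\xi_i<\xi_i^0$, raise $r_i^X$ from $(1-\xi_i^0)\rho_i^2$ to $(1-\xi_i)\rho_i^2$. Along the way $r_i^X\le\rho_i^2/3\le h_i^2$, while $r_j^X=\rho_j^2\ge h_j^2$ on the other side. By Lemma~\ref{trunc}, $J(r^X)$ does not increase. Since $J$ is odd in $h$, the mirror statement holds for $r^Z$. Therefore
$$J(r^X)-J(r^Z)\ge\E I,\qquad I=\Psi\left(\frac{A_+-A_-}{\sqrt{1-B_+}}\right)-\Psi\left(\frac{A_+-A_-}{\sqrt{1-B_-}}\right).$$
For a given $\theta$, rename the sums $(A,B)$ and $(A',B')$ so that $B\ge B'$, and let $z=A-A'$. Then
$$2I=z\int_{B'}^B\varphi(t)\,dt,\qquad\varphi(t)=\frac{\sqrt{1-t}}{(1-t+z^2/4)^2}.$$

\emph{Step 2: if $z\ge0$, then $2I\ge z(B-B')$.} We need $\int_{B'}^B(\varphi-1)\ge0$. As $\varphi$ decreases with $z^2$, we may take $z^2=\min(1,\frac32B)$. Note that $\varphi$ increases on $[0,1-z^2/12]$ and decreases afterwards.

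Suppose that $\varphi(B')>1$. Then $B\le2/3$, for otherwise $z=1$ and $B'<1/3$, whereas $\varphi(1/3)<1$. So $\varphi>1$ on $[B',B]$ and we are done. If instead $\varphi(B')\le1$, then $\varphi\le1$ on $[0,B']$, and it suffices to treat $B'=0$.

For $B\le2/3$, let $w=\sqrt{1-B}\ge1/\sqrt3$ and $p=1+w+8w^2-w^3-w^4$. Jensen's inequality in $u^2$ gives
$$\int_0^B\varphi=2\int_1^{1/w}\frac{du}{(1+z^2u^2/4)^2}\ge\frac{128w^3(1-w)}{p^2}.$$
This is at least $B=1-w^2$. Indeed,
$$128w^3-(1+w)p^2=(1-w)^2\big(-1-5w-28w^2+46w^3+46w^4+4w^5-5w^6-w^7\big),$$
and the last factor divided by $w^3$ is at least $46+44w-28/w-5/w^2-1/w^3$, which is increasing and exceeds $2$ at $w=1/\sqrt3$.

For $B\ge2/3$ we have $z=1$ and $\varphi(2/3)>1$. So $\int_0^B(\varphi-1)$ is smallest either at $B=2/3$, just treated, or at $B=1$, where it equals $\pi-2\Psi(1)-1>0$.

\medskip
\emph{Step 3: the case $z<0$.} We may assume $B>B'$. In this step $i$ runs over the unprimed side and $j$ over the primed side. Put $\delta_{ij}=s_j/s_i$, so that $A_iB_j=\delta_{ij}A_jB_i$. Since $AB'<A'B$, some $\delta_{ij}<1$. By $(\ast)$, all $\xi_i\le2/3$. Hence $B\le\frac23(1-B')$, and so $B+B'/2\le2/3$.

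The function $\psi(t)=(1-t)^{-1/2}-1-t/2$ has a power series with positive coefficients starting at $t^2$. By induction on $k\ge2$, we have $B^k-B'^k\le(B^2-B'^2)(B+B'/2)^{k-2}$. Thus
$$\psi(B)-\psi(B')\le\tfrac94\,\psi(\tfrac23)(B^2-B'^2)\le0.9\,(B^2-B'^2).$$
As $\varphi(t)\le(1-t)^{-3/2}$, we obtain
\begin{equation}\label{neg}
2I\ge z(B-B')-1.8\,(A'-A)(B^2-B'^2).
\end{equation}

Let $\omega(\delta)=(1-\delta^{1/\sqrt2})_+$, a convex function. For $x=e^{-t}$ and $y=e^{-t'}$ in $(0,1)$, the concavity of $\log(1-e^{-t})$ in $\log t$ gives
$$(1-x)(1-y^2)\le\big(1-e^{-\sqrt{2tt'}}\big)^2\le\omega(xy)^2 .$$
Take $x=A/A'$ and $y=B'/B$. Then $xy$ is the mean of the $\delta_{ij}$ with weights $A_jB_i$. By Jensen and Cauchy--Schwarz,
\begin{equation}\label{net}
(A'-A)(B^2-B'^2)\le\frac1{A'}\Big(\sum_{i,j}A_jB_i\,\omega(\delta_{ij})\Big)^2\le n\sum_{i,j}A_jB_i^2\,\omega(\delta_{ij})^2 .
\end{equation}
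Here $n=2$ if two coordinates of one side are both strictly larger in size than a coordinate of the other side, and $n=1$ otherwise.

\medskip
\emph{Step 4: the quadratic form.} Define $v_i>0$ by $v_i^2=\E A_iB_i=\kappa_i\xi_iG_i$. List each pair $(i,j)$ of coordinates from opposite sides once, with $\delta=\delta_{ij}\le1$. Put $u=\nu_i/\nu_j\le\sqrt3$, so that $\eta=u\delta$ in Lemma~\ref{sphere}. That lemma and $\kappa_j\le1$ give
$$\E[A_jB_i+A_iB_j]=(1+\delta)\kappa_j\xi_iH\le2\sqrt{\beta_{ij}}\,v_iv_j,\qquad1.8\,\omega(\delta)^2\,\E A_jB_i^2\le\gamma_{ij}v_i^2,$$
where
$$\beta_{ij}=\min\left\{\frac{(1+\delta)^2}{36\,\delta},\ \frac{\pi^2u(1+\delta)^2}{64(1+u\delta)}\right\},\qquad\gamma_{ij}=1.8\cdot\frac2{\sqrt3}\cdot\frac\pi8\,(u\delta)^{1/3}\omega(\delta)^2 .$$
Combine Step 2 with Eqs.~\ref{neg} and~\ref{net}. Expand $z(B-B')=(A_+-A_-)(B_+-B_-)$, and discard the nonnegative products of distinct coordinates from the same side. This yields
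\begin{equation}\label{form}
2\,\E I\ge\sum_iv_i^2-\sum_{(i,j)}\Big(2\sqrt{\beta_{ij}}\,v_iv_j+n\gamma_{ij}v_i^2\Big).
\end{equation}

For $\delta\ge1/5$, the first term in the minimum is at most $1/5$. For $\delta\le1/5$, we use the second, which increases with both $u$ and $\delta$. Also $\delta^{1/3}\omega(\delta)^2<0.3$, the maximum being attained at $\delta^{1/\sqrt2}=1/(1+3\sqrt2)$. Hence
$$\beta_{ij}<0.286,\qquad\gamma_{ij}<0.295 .$$
If $\xi_j=\xi_j^0$, so that $u\le2/\sqrt3$, or if $\delta=1$, these improve to
$$\beta_{ij}<0.21,\qquad\gamma_{ij}<0.26 .$$

We now complete squares in Eq.~\ref{form}. With at most one pair, the right side is positive because $\beta_{ij}+\gamma_{ij}<1$. With two pairs, it is positive by the following inequalities.
\begin{itemize}
\item Case 1: here $n=1$, and $\beta_{12}+\gamma_{12}+\beta_{13}+\gamma_{13}<0.94<1$.
\item Case 2: here $n=1$, and $\frac{\beta_{12}}{1-\gamma_{12}}+\beta_{23}+\gamma_{23}<\frac{0.286}{0.705}+0.581<1$.
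\item Case 3 with $\xi_3=\xi_3^0$: here $n\le2$, and $\frac{\beta_{13}}{1-2\gamma_{13}}+\frac{\beta_{23}}{1-2\gamma_{23}}<\frac{0.42}{0.48}<1$.
\item Case 3 with $s_3=s_2$: here $n=1$, and $\frac{\beta_{13}}{1-\gamma_{13}}+\frac{\beta_{23}}{1-\gamma_{23}}<\frac{0.572}{0.705}<1$.
\end{itemize}
Thus $J(r^X)>J(r^Z)$. $\square$

\section{The Gaussian setting in the plane}

For $d=2$, the worst case occurs when the two covariance ellipses are aligned.

\begin{theo}\label{align}
Let $d=2$ and $\epsilon=0$, and fix the eigenvalues $a_1\ge a_2$ of $\Sigma_X$ and $b_1\ge b_2$ of $\Sigma_Z$. Then $P^*$ and $P^{**}$ are both minimized by $\Sigma_X=\diag(a_1,a_2)$ and $\Sigma_Z=\diag(b_1,b_2)$. They are strictly larger if the matrices do not commute.
\end{theo}

\pf By symmetry it suffices to treat $P^*$. Take $\mu_X=0$ and $\Sigma_X=\diag(a_1,a_2)$. The diagonal of $\Sigma_Z$ is $(b_1-\tau,b_2+\tau)$, with $0\le\tau\le b_1-b_2$. The vectors $Z-Y$ and $X-Y$ have covariances $\Sigma_X+\Sigma_Z$ and $2\Sigma_X$, and cross-covariance $\Sigma_X$. So $D$ is distributed as $\lambda_1g_1^2+\lambda_2g_2^2-\mu_1g_3^2-\mu_2g_4^2$, with $\lambda_i>0$ and $\mu_1\ge\mu_2>0$, where $\lambda_1,\lambda_2,-\mu_1,-\mu_2$ are the roots of
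$$\Delta(\lambda)=\det\begin{pmatrix}\lambda I-\Sigma_X-\Sigma_Z&-\Sigma_X\\ \Sigma_X&\lambda I+2\Sigma_X\end{pmatrix}.$$
Taking a Schur complement shows that $\Delta$ depends on the rotation only through $\tau$, and that
$$\partial\Delta/\partial\tau=(a_1-a_2)(\lambda^2+p\lambda+q),\qquad p=a_1+a_2,\quad q=2a_1a_2 .$$

View $D$ as a quadratic form in the standardized $X,Y,Z$. It is at least $-|X-Y|^2$, whose nonzero eigenvalues are $-2a_i$. Its restriction to $Z=0$ has negative eigenvalues $-\frac{1+\sqrt5}2a_i$. The min-max principle therefore gives $\frac32a_i\le\mu_i\le2a_i$. With $S=\mu_1+\mu_2$ and $M=\mu_1\mu_2$, it follows that
\begin{equation}\label{pq}
S/2\le p\le2S/3,\qquad M/2\le q\le M,\qquad S^2\ge4M .
\end{equation}

Let $\Pi(\lambda)=\lambda^2+S\lambda+M$. Let $L_k=W\lambda_1+(1-W)\lambda_2$ with $W\sim\mathrm{Beta}(k/2,k/2)$, so that $\E(\lambda-L_k)^{-k}=((\lambda-\lambda_1)(\lambda-\lambda_2))^{-k/2}$. In polar coordinates, $\lambda_1g_1^2+\lambda_2g_2^2$ is $L_1$ times an independent $\chi^2_2$ variable. Hence
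$$P^*=\E\frac{L_1}{\sqrt{\Pi(L_1)}}=\frac1{2\pi\mathrm i}\oint\frac{\lambda\,d\lambda}{\sqrt{\Delta(\lambda)}},$$
where the contour encloses the segment between $\lambda_1$ and $\lambda_2$ and lies in the right half-plane. Differentiating and using Cauchy's formula,
$$\frac{dP^*}{d\tau}=-\frac{a_1-a_2}4\,\E f''(L_3),\qquad f(\lambda)=\frac{\lambda(\lambda^2+p\lambda+q)}{\Pi(\lambda)^{3/2}}.$$
Direct calculation gives
\begin{align*}
\Pi^{7/2}f''={}&(2p-3S)\lambda^4+\big(\tfrac34S^2-2pS+6q-9M\big)\lambda^3+\big(3S(M+q)-p(\tfrac14S^2+11M)\big)\lambda^2\\
&+\big(6M^2-2pSM+q(\tfrac34S^2-9M)\big)\lambda+M(2pM-3qS).
\end{align*}
By Eq.~\ref{pq}, every coefficient is nonpositive and the first is negative. (The coefficient of $\lambda$ is at most $6M^2-S^2(M-\frac34q)-9Mq\le2M^2-6Mq<0$.) Thus $f''<0$ on $(0,\infty)$, and $P^*$ increases with $\tau$, strictly if $a_1>a_2$. If the matrices do not commute, then $a_1>a_2$ and $\tau>0$. $\square$

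\medskip
\noindent\textbf{Proof of Theorem~\ref{main}(i)}. Part (ii) covers commuting matrices. Otherwise, by Theorems~\ref{means} and~\ref{align}, $\Acc$ is strictly larger than the accuracy for a commuting pair with equal means. That accuracy is $1/2$ if the two distributions coincide, and larger by (ii) if they do not. $\square$

\section{Worse than a coin flip from dimension four}

\noindent\textbf{Proof of the last assertion of Theorem~\ref{main}}. Let $d\ge4$, $\epsilon=0$, and
$$\Sigma_X=\diag(1,\dots,1,\eta),\qquad\Sigma_Z=\diag(1-t/d,\dots,1-t/d,\eta+t).$$
Fix $\eta>0$ and let $t\to0$. In Eq.~\ref{D}, both $r_i^X$ and $r_i^Z$ tend to $3a_i^2$, and $r_i^Z-r_i^X=h_i(a_i+b_i)$. By the mean value theorem and dominated convergence, $(\Acc-1/2)/t^2$ tends to a positive multiple of
$$C(\eta)=\E\,\frac{(g_d^2-S/d)(\eta g_d^2-S/d)}{(S+\eta^2g_d^2)^{3/2}},\qquad S=g_1^2+\dots+g_{d-1}^2 .$$
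Expand the numerator. The term containing $g_d^4$ is at most $\eta^{1/2}|g_d|^{7/2}S^{-5/4}$, and $\E S^{-5/4}<\infty$ because $d\ge4$. The other terms are dominated by a multiple of $S^{1/2}+g_d^2S^{-1/2}$. Since $\E S^{1/2}=(d-2)\,\E S^{-1/2}$,
$$\lim_{\eta\to0}C(\eta)=\frac{\E S^{1/2}}{d^2}-\frac{\E S^{-1/2}}d=-\frac2{d^2}\,\E S^{-1/2}<0 .$$
Choose $\eta$ with $C(\eta)<0$. Then $\Acc<1/2$ for all sufficiently small $t\ne0$. $\square$

\begin{rem}
In high dimension the loss is not small. Take $\Sigma_X=\diag(I_n,0)$ and $\Sigma_Z=\diag(0,\frac cmI_m)$, with $c=n+2\sqrt n$ and zero means. As $m\to\infty$, $D$ tends in distribution to $c-|X|^2+2\langle X,Y\rangle$ if $Y\sim f_X$, and to $c-|X|^2$ if $Y\sim f_Z$. Letting $n\to\infty$, the central limit theorem gives
$$\Acc\to\tfrac12\big(\Phi(2/\sqrt6)+\Phi(-\sqrt2)\big)\approx0.436 .$$
By continuity, positive definite covariances come arbitrarily close to this value.
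\end{rem}

\section{More general cases}

Theorem~\ref{main} decides whether the rule beats chance for all Gaussian pairs in every dimension except three. There, non-commuting covariances remain open, since our proofs of Lemma~\ref{ball}(b) and Theorem~\ref{align} are specific to the plane. We expect the threshold to be the same.

\begin{conj}
The nearest-neighbor rule is correct with probability greater than $1/2$ for every pair of distinct nondegenerate Gaussian distributions on $\R^3$.
\end{conj}

We also do not know whether commutativity can be dropped from part (iii).

\end{document}
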